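# Efficient active learning of arbitrarily steep seismic fragility curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A seismic fragility curve is commonly summarized by the median and the log-standard deviation $\beta_*$ of its best lognormal approximation. Gauchy, Feau and Garnier proved consistency and asymptotic normality of an active learning estimator of these parameters, for a fixed curve and with $\beta_*$ bounded away from zero. We determine exactly how small $\beta_*$ may be when $n$ binary labels are available. For possibly misspecified curves that cross the level $1/2$ at a single point, we construct an estimator that is uniformly asymptotically normal, with optimal variance and valid confidence ellipsoids, as soon as $m=n-\log_2(1/\beta_*)\to\infty$. The estimator does not know $\beta_*$. The condition is necessary even for consistency with $\beta_*$ known, and $m$ is the exact effective sample size. Without the crossing assumption, uniform consistency is possible if and only if $m/\log^* n\to\infty$, and uniform efficiency if and only if $m/\log n\to\infty$.

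## 1. Introduction

A fragility curve gives the probability that a structure fails as a function of a seismic intensity measure. Each observation requires a mechanical simulation, so the simulated intensities should be chosen with care. Gauchy, Feau and Garnier [1] proposed Importance Sampling based Active Learning (IS-AL) for this purpose. Building on [2], they proved that their least squares estimator is consistent and asymptotically normal, without assuming that the lognormal model is exact. They also derived confidence ellipsoids.

Their theorem concerns one fixed curve and a compact parameter set. It leaves out steep curves, although these are the reason for the penalty used in [1]. Estimates that collapse to a unit step also motivate the Bayesian design of [3].

For a fixed distribution, the best variance is well understood. It is obtained by combining Neyman allocation [4] with augmented inverse probability weighting [5], as in active statistical inference [6]. Armstrong [7] proves efficiency bounds over adaptive designs. Sharp variances for one-bit location estimation are studied in [8], and with an unknown fixed scale in [9]. Fu and Ning [10] treat a different degenerating regime, a well-specified logistic model with a vanishing class proportion, with rates that are optimal up to logarithms.

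A steep curve must be located before it can be estimated. Bisection is used for this in sensitivity testing [11, 12], and noisy binary search with monotone probabilities is analyzed in [13, 14]. The closest uniform result that we know is due to Lau and Scarlett [15]. They estimate a mean in $[-\lambda,\lambda]$ from threshold queries, to accuracy $\epsilon$ and with confidence $1-\delta$. When a central moment of order $k>2$ is at most $\sigma^k$, they use the order-optimal number $O(\log(\lambda/\sigma)+\sigma^2\epsilon^{-2}\log(1/\delta))$ of queries. They also give a variant for unknown scale. Bounds up to constant factors do not identify the point at which inference becomes possible, or the variance attainable beyond it.

We identify both. The transition costs $\log_2(1/\beta_*)$ labels to find, and all but a negligible fraction of the remaining labels can be used with full efficiency. This holds however slowly their number grows. The main difficulty is to stop the search without knowing $\beta_*$ and without spending labels on verification. Exact bisection of a randomly placed target produces fair bits, as in Horstein's scheme [16]. After its first error, bisection produces biased bits, and we use this change as a stopping signal. The signal disappears if the curve has a plateau at $1/2$. In that case we determine the necessary cost of verification.

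Section 2 sets out the framework and Section 3 describes the strategy. Section 4 states the results, which are proved in the appendices. Section 5 compares them with IS-AL.

## 2. Parametric estimation of steep fragility curves: the framework

### 2.1. General framework

We normalize the range of the log-intensity to $\mathcal X=[0,1]$. Its density $p$ is known, continuous and positive. The fragility curve is a measurable function $\mu:\mathcal X\to[0,1]$, and $\sigma^2=\mu(1-\mu)$. For $\theta=(a,\beta)\in\Theta=\mathbb R\times(0,\infty)$, where $a$ is the log-median, let

$$f_\theta(x)=\Phi\Big(\frac{x-a}{\beta}\Big),\qquad g(\theta)=\int_{\mathcal X}(\mu-f_\theta)^2p .$$

As in [1], the target is the minimizer $\theta_*=(a_*,\beta_*)$ of $g$.

A *procedure* with budget $n$ requests $n$ labels and returns an estimate $\widehat\theta$. Each query point $x\in\mathcal X$ may depend on $n$, a random seed and the earlier labels. Given the past, its label is Bernoulli with mean $\mu(x)$. Only labels are counted as a cost. We write

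$$K=\log_2(1/\beta_*),\qquad m=n-K .$$

### 2.2. Classes of fragility curves

Fix $\rho\in(0,1/2)$ and put $A=[\rho,1-\rho]$. A class $\mathcal M$ of curves is *regular* if there are a constant $C_0\ge1$ and a nondecreasing function $\omega$, with $\omega(0+)=0$, such that the following holds. Every $\mu\in\mathcal M$ has a minimizer $\theta_*$ with $\beta_*\le C_0$ and a *centre* $x_0\in A$ with $|x_0-a_*|\le C_0\beta_*$, and:

- **(H1)** $g(\theta)-g(\theta_*)\ge C_0^{-1}\beta_*\min\{1,|\theta-\theta_*|^2/\beta_*^2\}$ for all $\theta\in\Theta$.
- **(H2)** $|\mu(x)-\mathbf 1_{x\ge x_0}|\le C_0(1+|x-x_0|/\beta_*)^{-1}$ for all $x\in\mathcal X$.
- **(H3)** $\int_{|x-x_0|\le C_0\beta_*}\sigma^2\ge\beta_*/C_0$, and $\int|\mu(x+h\beta_*)-\mu(x)|^2dx\le\beta_*\omega(h)$ for $0<h\le1$.
- **(H4)** $|\mu(x)-\mu(y)|\le1-1/C_0$ whenever $|x-y|\le\beta_*/C_0$.

Integrals are taken where their integrands are defined. A regular class is *crossing* if, for some nondecreasing $\gamma:(0,\infty)\to(0,\infty)$, all its curves satisfy

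- **(H5)** $\operatorname{sgn}(x-x_0)\,(\mu(x)-1/2)\ge\gamma(|x-x_0|/\beta_*)$ for $x\ne x_0$.

Condition (H1) is a scale-free form of the assumption that the minimizer is unique and has a nonsingular Hessian. For a single curve with $\int\sigma^2>0$, (H2) and (H3) are automatic, and (H4) only excludes local oscillations of height one. No lower bound on $\beta_*$ is imposed. Neither continuity nor monotonicity is required.

**Proposition 1.**

(a) *The lognormal family $\{f_\theta:a\in A,\ 0<\beta\le1\}$ is a crossing class.*

(b) *Let $F$ be a distribution function with finite mean and no jump larger than $1/2$. For some $b_0>0$, the curves $F((x-x_0)/b)$, with $x_0\in A$ and $0<b\le b_0$, form a regular class in which $\beta_*\asymp b$. This class is crossing if $0$ is the only median of $F$.*

## 3. Principles of the strategy

### 3.1. Choice of the sampling density

Dots denote derivatives in $\theta$. Define

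$$H=\int\big(\dot f_{\theta_*}\dot f_{\theta_*}^T-(\mu-f_{\theta_*})\ddot f_{\theta_*}\big)p,\qquad u=H^{-1}\dot f_{\theta_*}\,p. \tag{1}$$

With $\mu$ as a control variate, sampling from a density $q$ leads to the covariance $\int\sigma^2uu^T/q$. Its trace is minimized by the Neyman density $q=\sigma|u|/\Gamma$, which gives

$$\Gamma=\int\sigma|u|,\qquad \Sigma=\Gamma\int\sigma\,\frac{uu^T}{|u|},\qquad \operatorname{tr}\Sigma=\Gamma^2. \tag{2}$$

On a regular class, both eigenvalues of $\Sigma$ are of order $\beta_*^2$ (Appendix A).

### 3.2. Description of the algorithm

The operation $\mathrm{Test}(x,j,r)$ requests $r$ labels at $\max(x-2^{-j},0)$ and $r$ labels at $\min(x+2^{-j},1)$. It *passes* if the former are all $0$ and the latter are all $1$.

**Algorithm 1.**

1. *Bisection.* Draw $U$ uniformly in $[0,\rho]$ and set $J_0=[U,U+1-\rho]$. At step $t\ge1$, request a label $S_t$ at the midpoint $Y_t$ of $J_{t-1}$. Let $J_t$ be the left half if $S_t=1$, and the right half otherwise. Stop at the step $T$ given in Section 3.3. Put $\widehat x=Y_T$, and let $N$ be the number of unused labels.

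2. *Width.* Start from $j_-=\max(0,T-2^{\lfloor\sqrt N\rfloor})$ and $j_+=T$. While $j_+-j_->1$, run $\mathrm{Test}(\widehat x,j,\lceil\log^2N\rceil)$ with $j=\lfloor(j_-+j_+)/2\rfloor$. Set $j_-=j$ if it passes, and $j_+=j$ otherwise. Finally put $\widehat b=2^{-j_+}$.

3. *Pilot.* Divide $W=\{x\in\mathcal X:|x-\widehat x|\le N^{1/8}\widehat b\}$ into $\lceil N^{1/4}\rceil$ equal cells. On each cell, let $\widehat\mu$ be the mean label at $\lceil\sqrt N\rceil$ independent uniform points. Set $\widehat\mu=0$ to the left of $W$ and $\widehat\mu=1$ to its right. Let $\widetilde\theta=(\widetilde a,\widetilde\beta)$ minimize $\int(\widehat\mu-f_\theta)^2p$ to within $\widehat b/N$. Put $\widehat\sigma^2=\widehat\mu(1-\widehat\mu)+N^{-1/5}$. Define $\widehat H,\widehat u,\widehat\Gamma,\widehat\Sigma$ by substituting $(\widehat\mu,\widetilde\theta,\widehat\sigma)$ in (1) and (2).

4. *Importance sampling.* Use the last $N'$ labels at independent points $X_i$ with density $q=\widehat\sigma|\widehat u|/\widehat\Gamma$, and call these labels $S_i'$. Return a minimizer $\widehat\theta$, over $|\theta-\widetilde\theta|\le\widetilde\beta/10$, of

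$$\int(\widehat\mu-f_\theta)^2p-\frac2{N'}\sum_{i=1}^{N'}\frac{p(X_i)}{q(X_i)}\big(S_i'-\widehat\mu(X_i)\big)f_\theta(X_i). \tag{3}$$

If the budget runs out or $\widehat H$ is singular, the output is arbitrary. Steps 3 and 4 follow the established approach of [4, 5, 6].

### 3.3. Stopping the bisection

**Drift rule.** Put $w_t=\lfloor\sqrt{n-t}\rfloor$. Stop at the first $t$ such that $w_t\le t$ and

$$\Big|\sum_{t-w_t<i\le t}(S_i-\tfrac12)\Big|\ge w_t^{3/4}. \tag{4}$$

This rule uses no extra labels. With it, Algorithm 1 depends only on $n$, $p$ and $\rho$.

**Verification rules.** These are used when (H5) is not assumed. They take as input a lower bound $m_n$ on $m$, integers $r=r_n\to\infty$ with $r\le\log m_n$, and a function $\psi$. Define

$$R_0=n,\qquad R_{i+1}=\max\{\lfloor\psi(R_i)\rfloor,\lceil m_n/2\rceil\},\qquad t_i=n-R_i,$$

up to the first index $\nu$ with $R_\nu=\lceil m_n/2\rceil$. After step $t_i$, $1\le i\le\nu$, run $\mathrm{Test}(Y_{t_i},t_i,r)$. Stop at the first failure, or at $t_\nu$ if there is none. We use two versions:

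- the *sparse rule*, with $\psi(R)=(\log_2R)^3$ and $r\log^*n=o(m_n)$;
- the *dense rule*, with $\psi(R)=(1-1/r)R$ and $r^2\log n=o(m_n)$.

Here $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most $1$.

## 4. Theoretical results

Let $0\le m_n\le n$ and

$$\mathcal M_n=\{\mu\in\mathcal M:m\ge m_n\}=\{\mu\in\mathcal M:\beta_*\ge2^{-(n-m_n)}\}.$$

A limit holds *uniformly* if it holds along every sequence $\mu_n\in\mathcal M_n$. A procedure is *uniformly consistent* if $(\widehat\theta-\theta_*)/\beta_*\to0$ in probability, uniformly. This normalization is the one needed for $f_{\widehat\theta}-f_{\theta_*}$ to tend to zero in the supremum norm.

### 4.1. Consistency and asymptotic normality

**Theorem 1.** *Let $\mathcal M$ be a crossing class and let $m_n\to\infty$. Algorithm 1 with the drift rule is uniformly consistent and satisfies, uniformly,*

$$\sqrt N\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta_*)\xrightarrow{\mathcal L}\mathcal N(0,I_2), \tag{5}$$

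$$\sqrt{n-\log_2(1/\beta_*)}\;\Sigma^{-1/2}(\widehat\theta-\theta_*)\xrightarrow{\mathcal L}\mathcal N(0,I_2). \tag{6}$$

### 4.2. Asymptotic confidence ellipsoid

Let $q_{1-\xi}$ be the $(1-\xi)$-quantile of $\chi^2(2)$, and set

$$\mathcal E_n=\{\theta:N(\theta-\widehat\theta)^T\widehat\Sigma^{-1}(\theta-\widehat\theta)\le q_{1-\xi}\}.$$

Whenever (5) holds uniformly, the continuous mapping theorem gives

$$\sup_{\mu\in\mathcal M_n}\big|\mathbb P_\mu(\theta_*\in\mathcal E_n)-(1-\xi)\big|\to0 .$$

### 4.3. Optimality of the range and of the variance

**Theorem 2.**

(a) *If $m_n\not\to\infty$, no procedure is uniformly consistent on the lognormal family, even if $\beta_*$ is known.*

(b) *Let $\bar m=n-\log_2(1/b_n)\to\infty$. Suppose that a regular class $\mathcal M$ contains, for every $x_0\in A$, a curve $\mu_{n,x_0}$ with centre $x_0$ and with $\beta_*\asymp b_n$ uniformly. For each $\epsilon>0$ there are $R<\infty$ and a regular class $\mathcal M'$, crossing if $\mathcal M$ is, such that every procedure satisfies*

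$$\liminf_{n\to\infty}\ \sup_\mu\ \mathbb E_\mu\min\Big\{R,\frac{m|\widehat\theta-\theta_*|^2}{\operatorname{tr}\Sigma}\Big\}\ge1-\epsilon .$$

*The supremum is over the curves of $\mathcal M'$ within supremum distance $R/\sqrt{\bar m}$ of some $\mu_{n,x_0}$.*

Part (b) applies to all the families of Proposition 1. Under (6), the corresponding upper limit is at most $1$ for every $R$. Hence $\operatorname{tr}\Sigma/m$ is the exact asymptotic minimax risk.

### 4.4. Curves without the crossing property

**Theorem 3.**

(a) *If $m_n/\log^*n\to\infty$, Algorithm 1 with the sparse rule is uniformly consistent and satisfies (5) uniformly, on every regular class. Otherwise, there is a regular class of nondecreasing curves on which no procedure is uniformly consistent.*

(b) *If $m_n/\log n\to\infty$, Algorithm 1 with the dense rule satisfies (5) and (6) uniformly, on every regular class. Otherwise, there is a regular class of nondecreasing curves on which no procedure satisfies (6) uniformly. This remains so if $\Sigma$ is replaced by any positive definite matrices of size $O(\beta_*^2)$.*

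The necessary and sufficient conditions are therefore as follows.

| | Uniform consistency | Efficient limit (6) |
|---|---|---|
| All crossing classes | $m_n\to\infty$ | $m_n\to\infty$ |
| All regular classes | $m_n/\log^*n\to\infty$ | $m_n/\log n\to\infty$ |

## 5. Comparison with IS-AL

*Range.* IS-AL minimizes a weighted loss with values in $[0,1/\varepsilon]$, plus the penalty $\beta_{\rm reg}/(n\beta)$. For fixed positive $\varepsilon$ and $\beta_{\rm reg}$, comparison with any fixed parameter shows that its estimate of $\beta$ is at least $c/n$. It is therefore inconsistent when $\beta_*=o(1/n)$, even if its parameter set is enlarged. Theorem 1 only requires $2^n\beta_*\to\infty$.

*Variance.* For a fixed curve, $m/n\to1$. Let $q_{\rm IA}$ be the limiting sampling density of IS-AL. In the coordinates $(a,\beta)$, its sandwich covariance is

$$G=\int\frac{\sigma^2+(\mu-f_{\theta_*})^2}{q_{\rm IA}}\,uu^T .$$

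By the Cauchy–Schwarz inequality,

$$\operatorname{tr}G\ge\operatorname{tr}\Sigma+\int\frac{(\mu-f_{\theta_*})^2|u|^2}{q_{\rm IA}} .$$

The total variance in (6) is thus never larger than that of IS-AL, and it is strictly smaller under misspecification. This gain for a fixed curve is expected from [5, 6, 7]. The new results are the uniformity, the effective sample size $m$ and the sharp thresholds.

## 6. Conclusion

Efficient Gaussian inference on a crossing fragility curve is possible exactly when the budget exceeds $\log_2(1/\beta_*)$ by a diverging amount. Ignorance of $\beta_*$ has no asymptotic cost. When plateaus at $1/2$ are allowed, it has a cost of order $\log^*n$ for consistency and $\log n$ for efficiency. Unlike [1], we assume that $p$ is continuous and positive, that the intensity can be prescribed, and that the budget is fixed in advance. The results are asymptotic, and the tuning exponents were chosen for the proofs rather than for small samples.

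## Appendix A. Preliminaries and proof of Proposition 1

Positive constants $c,C$ may depend on $p$, $\rho$ and the class, but not on $n$ or the curve.

### A.1. Standard units

Use $z=(x-a_*)/\beta_*$ as variable and $((a-a_*)/\beta_*,\beta/\beta_*)$ as parameter. We keep the same letters and leave the values of $p$ unchanged. Then $\theta_*=(0,1)$ and $u$ is unchanged, while $g$ and $\Gamma$ are divided by $\beta_*$, and $\Sigma$ by $\beta_*^2$. Let $B_\delta$ be the closed ball of radius $\delta$ about $\theta_*$.

On $B_{1/8}$, the function $f_\theta-f_{\theta_*}$ and its $\theta$-derivatives up to order four are bounded by $Ce^{-z^2/3}$. In particular, the second and third derivatives of $g$ are bounded there. Since $\ddot g(\theta_*)=2H$, condition (H1) gives $cI\preceq H\preceq CI$.

We have $u=-p\,\Phi'(z)H^{-1}(1,z)^T$. By (H3), $\sigma\ge c$ on a subset of measure at least $c$ of a fixed bounded interval. For a unit vector $v$, the affine function $v^TH^{-1}(1,z)^T$ has coefficients of norm at least $c$. It is therefore uniformly bounded away from zero on at least half of that subset. It follows that

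$$c\le\Gamma\le C,\qquad cI\preceq\Sigma\preceq CI. \tag{A.1}$$

**Lemma 1.** *Let $B_{1/20}\subset\Theta'\subset\Theta$. Suppose that $\sup_{\Theta'}|e|\le\eta$ and $\|e\|_{C^2(B_{1/20})}\le\eta$. If $\eta$ is small enough, $g-2e$ has a unique minimizer $\theta'$ on $\Theta'$ and exceeds its minimum by at least $c\min(1,|\theta-\theta'|^2)$. Moreover,*

$$\theta'-\theta_*=H^{-1}\dot e(\theta_*)+O(\eta^2).$$

*Proof.* Choose a fixed $\delta<1/20$ such that $\ddot g\succeq cI$ on $B_\delta$. For small $\eta$, the function $g-2e$ is uniformly strongly convex on this ball. For $|\theta-\theta_*|\ge\delta$, it exceeds its value at $\theta_*$ by at least $\delta^2/C_0-4\eta$. This proves existence, uniqueness and growth, with $\theta'$ interior to $B_\delta$. The equation $\dot g(\theta')=2\dot e(\theta')$ gives $|\theta'-\theta_*|=O(\eta)$. Expanding both sides at $\theta_*$ gives the formula. ∎

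Consider a curve $\mu'=\mu+\Delta$, where $|\Delta|\le\eta$ and $\Delta$ is supported in a fixed bounded $z$-interval. Its risk is $g-2e$ plus a constant, with $e(\theta)=\int(f_\theta-f_{\theta_*})\Delta p$. For small $\eta$, Lemma 1 gives (H1) for $\mu'$ and

$$\theta_*(\mu')-\theta_*(\mu)=\int u\Delta+O(\eta^2). \tag{A.2}$$

Conditions (H2), (H4) and the first part of (H3) persist with a larger constant. Also $\Gamma(\mu')-\Gamma(\mu)\to0$ uniformly as $\eta\to0$.

### A.2. Proof of Proposition 1

(a) In standard units, $g(\theta)\ge c\int_{-\rho}^{\rho}(f_\theta-\Phi)^2$. This integral has a positive definite Hessian at $(0,1)$, because $\Phi'$ and $z\Phi'$ are linearly independent. It is also bounded away from zero outside each neighbourhood of $(0,1)$. Indeed, if it tends to zero, then $f_\theta\to\Phi$ at two points along a subsequence, which forces $\theta\to(0,1)$. This proves (H1). The other conditions are immediate. In particular, every monotone curve allows $\omega(h)=h$.

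(b) Let $\zeta,\zeta'\sim F$ and $Z\sim\mathcal N(0,1)$ be independent. The classical formula for the Cramér distance gives

$$D(\theta):=\int_{\mathbb R}(F-f_\theta)^2=\mathbb E|a+\beta Z-\zeta|-\frac\beta{\sqrt\pi}-\frac12\mathbb E|\zeta-\zeta'| .$$

We include $\beta=0$, where $f_\theta$ is a step. The function $D$ is continuous, convex and coercive. For $\beta>0$ its Hessian is $2\beta^{-1}\mathbb E[\Phi'(V)(1,V)^T(1,V)]$, with $V=(\zeta-a)/\beta$, and is positive definite. Its right derivative in $\beta$ at $0$ is $\sqrt{2/\pi}\,\mathbb P(\zeta=a)-1/\sqrt\pi<0$. Hence $D$ has a unique minimizer $\theta_F$, which lies in $\Theta$.

In the variable $(x-x_0)/b$, the risk divided by $bp(x_0)$ is $D_b=\int(F-f_\theta)^2w_b$. The weights $w_b$ are bounded and tend to $1$ locally uniformly, along any sequence with $b\to0$ and $x_0\in A$. By dominated convergence, $D_b\to D$ in $C^2$ near $\theta_F$.

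Any sequence of functions $f_\theta$ has a subsequence converging almost everywhere, either to a constant or to some $f_\theta$ with $\beta\ge0$. In the second case the parameters converge as well. Constants are at infinite $L^2$ distance from $F$. Fatou's lemma therefore gives, for every $\delta>0$,

$$\liminf_{b\to0}\ \inf_{|\theta-\theta_F|\ge\delta}D_b(\theta)>D(\theta_F).$$

These two facts prove (H1) for small $b$, together with

$$\theta_*=(x_0,0)+b(\theta_F+o(1)) \tag{A.3}$$

uniformly in $x_0$. Markov's inequality gives (H2). Monotonicity and the bound on the jumps give (H3) and (H4). Uniqueness of the median gives (H5). ∎

## Appendix B. Analysis of the search

This appendix uses the original units. Put $\kappa=\log_2(2C_0)$ and $c_0=1/(2C_0)$, so that $K+\kappa\ge1$.

By (H4), on any interval of length at most $\beta_*/C_0$, one of the two labels has probability at least $c_0$ at every point. Consequently,

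$$j\ge K+\kappa\quad\Longrightarrow\quad\mathbb P(\mathrm{Test}(x,j,r)\text{ passes})\le(1-c_0)^r. \tag{B.1}$$

If $j\ge0$ and $|x-x_0|\le(1-\rho)2^{-j}$, the two test points lie on opposite sides of $x_0$, at distance at least $\rho2^{-j}$ from it. In this case (H2) gives

$$\mathbb P(\mathrm{Test}(x,j,r)\text{ fails})\le Cr2^{j-K}. \tag{B.2}$$

For the analysis, continue the bisection indefinitely. Let $Y_t^0$ and $S_t^0$ be the points and labels obtained with the same $U$ from the step $\mathbf 1_{x\ge x_0}$. The first error occurs at

$$\tau=\min\{t:S_t\ne S_t^0\}.$$

For $t\le\tau$ we have $Y_t=Y_t^0$ and $x_0\in J_{t-1}$.

The variables $S_t^0$ and $Y_t^0-x_0$ are functions of $V=(x_0-U)/(1-\rho)\in[0,1]$, whose density is at most $1/\rho$. If $V$ were uniform, the $S_t^0$ would be independent fair bits, and $Y_t^0-x_0$ would be uniform on $[-(1-\rho)2^{-t},(1-\rho)2^{-t}]$. Expectations of nonnegative functions of these variables can thus be bounded using the uniform case, at the price of a factor $1/\rho$.

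**Lemma 2.** *On a regular class, $\mathbb P(|\tau-K|>\ell)\le Ce^{-c\ell}$ for all $\ell\ge0$.*

*Proof.* By (H2),

$$\mathbb P(\tau=t)\le C\,\mathbb E\big(\beta_*/|Y_t^0-x_0|\big)^{1/2}\le C2^{(t-K)/2}.$$

Summing over $t<K-\ell$ bounds the lower tail.

All the points $Y_t^0$ with $t\ge K+\kappa$ lie in the interval of length $\beta_*/C_0$ centred at $x_0$. Let $\iota$ be a label that has probability at least $c_0$ throughout this interval. Then

$$\mathbb P(\tau>K+\ell)\le\mathbb E\prod_{K+\kappa\le t\le K+\ell}\big(1-c_0\mathbf 1_{S_t^0\ne\iota}\big)\le C(1-c_0/2)^\ell .\qquad ∎$$

Set $L=\frac1{100}\log_2N$. We say that Step 1 *succeeds* if, uniformly, $N\to\infty$ in probability and the following holds with probability tending to one:

$$\min(T,\tau)\ge K-L,\qquad T\le K+2^{\lfloor\sqrt N\rfloor}. \tag{B.3}$$

**Lemma 3.** *On a crossing class with $m_n\to\infty$, Step 1 with the drift rule succeeds, and $N/m\to1$ in probability.*

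*Proof.* By Lemma 2 we may restrict attention to the event $|\tau-K|\le\sqrt m$. If $T<\tau$, the bits $S_t^0$ satisfy (4) at some $t$ with $n-t\ge m/2$. By Hoeffding's inequality, this has probability at most

$$\frac2\rho\sum_{i\ge m/2}\exp\big(-2\lfloor\sqrt i\rfloor^{1/2}\big)\to0 .$$

This bound does not depend on $n$.

The interval $J_\tau$ lies on one side of $x_0$, at distance $|Y_\tau^0-x_0|$. A union bound over $t\le K+\ell$ gives

$$\mathbb P(|Y_\tau^0-x_0|<\delta\beta_*)\le Ce^{-c\ell}+C\delta2^\ell .$$

We can make this arbitrarily small by choosing first $\ell$ and then $\delta$. Outside this event, (H5) shows that the labels after step $\tau$ either all have conditional mean at least $1/2+\gamma(\delta)$, or all have conditional mean at most $1/2-\gamma(\delta)$.

At $t=\tau+w_\tau$, the window in (4) lies after $\tau$ and has length $w_t\sim\sqrt m$. By the Azuma–Hoeffding inequality, (4) holds there with conditional probability tending to one. Hence $\tau\le T\le\tau+w_\tau$ with probability tending to one. Thus $N=n-T=m+O_P(\sqrt m)$, and (B.3) follows from Lemma 2. ∎

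**Lemma 4.** *On a regular class, Step 1 succeeds with either verification rule. With the dense rule, $N/m\to1$ in probability.*

*Proof.* For the sparse rule, $\psi(\psi(R))\le\log_2R$ when $R$ is large, so $\nu=O(\log^*n)$. For the dense rule, $\nu=O(r\log n)$. In both cases the tests cost at most $2r\nu=o(m_n)$ labels. Therefore $N=(1+o(1))(n-T)\ge m_n/3$.

Inequality (B.2) applies to every test made at a step $t\le\tau$, and $t_\nu\ge K+\kappa$ for large $n$. With $\ell=\frac1{100}\log_2(m_n/3)\le L$, we obtain

$$\mathbb P(\min(T,\tau)<K-\ell)\le Ce^{-c\ell}+Cr2^{-\ell}\to0 .$$

Let $i\ge1$ be the first index with $t_i\ge K+\kappa$. By (B.1), $T\le t_i$ with probability tending to one. We work on these two events.

For the sparse rule, $N\ge R_i/2$ and

$$T-K\le R_{i-1}+\kappa\le2^{(R_i+1)^{1/3}}+\kappa\le2^{\lfloor\sqrt N\rfloor}.$$

For the dense rule, $R_{i-1}>m-\kappa$, so

$$(1-1/r)(m-\kappa)-1\le n-T\le m+\ell .$$

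This gives $N/m\to1$, and then $T-K\le m\le2^{\lfloor\sqrt N\rfloor}$. ∎

**Lemma 5.** *If Step 1 succeeds, then with probability tending to one,*

$$|\widehat x-x_0|\le2N^{1/100}\beta_*,\qquad c\le\widehat b/\beta_*\le N^{3/100}. \tag{B.4}$$

*Proof.* Condition on Step 1 and assume (B.3). Both $\widehat x$ and $x_0$ lie in $J_{\min(T,\tau)-1}$, which gives the first inequality.

Step 2 makes at most $\sqrt N$ tests, at distinct levels. By (B.2), the probability that a test at some level $j\le K-3L$ fails is $O(N^{-3/100}\log^2N)$. By (B.1), the probability that a test at some level $j\ge K+\kappa$ passes is at most $\sqrt N(1-c_0)^{\log^2N}$. Both bounds tend to zero.

The inequalities $j_-<K+\kappa$ and $j_+>K-3L$ hold initially by (B.3). They are preserved when neither kind of error occurs. At the end, $K-3L<j_+<K+\kappa+1$. ∎

## Appendix C. Proof of Theorem 1 and of the upper bounds in Theorem 3

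We show that whenever Step 1 succeeds, we have, in standard units,

$$\widehat\Sigma-\Sigma\xrightarrow{\mathbb P}0,\qquad\sqrt N\,\Sigma^{-1/2}(\widehat\theta-\theta_*)\xrightarrow{\mathcal L}\mathcal N(0,I_2). \tag{C.1}$$

Together with (A.1) and Lemmas 3 and 4, this proves all the assertions.

Condition on Steps 1 and 2. By Lemma 5, it suffices to treat arbitrary deterministic sequences $(\mu,N,\widehat x,\widehat b)$ that satisfy (B.4) and $N\to\infty$. Steps 2 and 3 use $O(N^{3/4})$ labels, so $N'\sim N$.

**The pilot.** For large $N$, the window $W$ has length at most $N^{1/5}$ and contains every point of the domain with $|z|\le N^{1/9}$. Its cells have length at most $N^{-1/20}$. Let $\bar\mu$ denote the cell average of $\mu$. By Hoeffding's inequality, with probability tending to one,

$$|\widehat\mu-\bar\mu|\le N^{-1/5}\quad\text{on }W. \tag{C.2}$$

Condition on any pilot sample satisfying (C.2). On a cell $I$,

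$$\int_I(\mu-\bar\mu)^2=\frac1{2|I|}\iint_{I^2}(\mu(z)-\mu(z'))^2\,dz\,dz' .$$

Summing over the cells, and using (H3) on $W$ and (H2) outside it, we get

$$\int(\widehat\mu-\mu)^2\le N^{-1/5}+\omega(N^{-1/20})+CN^{-1/9}\to0. \tag{C.3}$$

The triangle inequality gives $g(\widetilde\theta)^{1/2}\le g(\theta_*)^{1/2}+o(1)$. Since $g(\theta_*)\le C$ by (H2), condition (H1) yields $\widetilde\theta\to\theta_*$. Therefore $\widehat H-H\to0$ and $\sup|\widehat u-u|\to0$. The explicit form of $\dot f_\theta$ shows that, on the domain and for large $N$,

$$ce^{-0.55z^2}\le|u|,|\widehat u|\le Ce^{-0.45z^2},\qquad q\ge cN^{-1/10}e^{-0.55z^2}. \tag{C.4}$$

**Linearization.** Up to a constant, the criterion (3) equals $g-2e$, where $e(\theta)$ is the centred empirical mean of

$$\frac{p(X_i)}{q(X_i)}\big(S_i'-\widehat\mu(X_i)\big)(f_\theta-f_{\theta_*})(X_i).$$

On $B_{1/8}$, the function $e$ and its derivatives up to order four have second moments at most

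$$CN^{-1}\int e^{-2z^2/3}/q\le CN^{-9/10}.$$

The Sobolev embedding $W^{4,2}\subset C^2$ on a planar disc gives $\|e\|_{C^2(B_{1/8})}=O_P(N^{-9/20})$. The ball used in Step 4 eventually lies between $B_{1/20}$ and $B_{1/8}$. By Lemma 1,

$$\widehat\theta-\theta_*=\frac1{N'}\sum_{i=1}^{N'}(Z_i-\mathbb EZ_i)+O_P(N^{-9/10}),\qquad Z_i=\frac{u(X_i)}{q(X_i)}\big(S_i'-\widehat\mu(X_i)\big). \tag{C.5}$$

**The covariance.** We have $\mathbb EZ_i=\int u(\mu-\widehat\mu)\to0$ and

$$\mathbb EZ_iZ_i^T=\widehat\Gamma\int\frac{uu^T}{|\widehat u|}\,\frac v{\widehat\sigma},\qquad v=\widehat\mu(1-\widehat\mu)+(\mu-\widehat\mu)(1-2\widehat\mu).$$

Write $\|h\|=\int|h|e^{-|z|}$. Both $|\widehat\sigma^2-\sigma^2|$ and $|v-\widehat\sigma^2|$ are at most $|\widehat\mu-\mu|+N^{-1/5}$. By (C.3), $\|\widehat\sigma-\sigma\|\to0$.

We claim that $\|v/\widehat\sigma-\widehat\sigma\|\to0$ as well. Fix $\delta>0$ and split the domain into three parts.

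- The cells with $\widehat\sigma\ge\delta$ contribute at most $\delta^{-1}\|v-\widehat\sigma^2\|\to0$.
- On a cell with $\widehat\sigma<\delta$, the average of $v$ is at most $\widehat\sigma^2$ by (C.2). The average of $|v/\widehat\sigma-\widehat\sigma|$ is then at most $2\delta$. The weight $e^{-|z|}$ varies by a bounded factor on a cell, so these cells contribute at most $C\delta$ in total.
- The complement of $W$ contributes at most $CN^{1/10}\exp(-N^{1/9})\to0$.

Letting $\delta\to0$ proves the claim.

By (C.4), after multiplication by $e^{|z|}$, the functions $uu^T/|\widehat u|$ and $\widehat u\widehat u^T/|\widehat u|$ are bounded, and their differences from $uu^T/|u|$ tend to zero uniformly. Hence $\widehat\Gamma-\Gamma$, $\widehat\Sigma-\Sigma$ and $\operatorname{Cov}(Z_i)-\Sigma$ all tend to zero.

Finally, (C.4) gives $\mathbb E|Z_i|^4\le\int|u|^4/q^3\le CN^{3/10}=o(N)$. Lyapunov's central limit theorem applied to (C.5) proves (C.1). ∎

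## Appendix D. Proof of Theorem 2

Given its seed, a procedure is a binary tree of depth $n$. It has at most $2^n$ possible outputs, and its first $i$ queries belong to a set of fewer than $2^i$ points.

(a) Take $\beta_*=2^{m_n-n}$ and draw $a_*$ uniformly in $A$. Then

$$\mathbb P(|\widehat a-a_*|\le\epsilon\beta_*)\le2^{m_n+1}\epsilon/|A| .$$

Along a subsequence on which $m_n$ is bounded, this is below $1/2$ for a small fixed $\epsilon$.

(b) For $\mu=\mu_{n,x_0}$, let $\chi$ be the indicator of $\delta\le|x-x_0|/\beta_*\le1/\delta$. Work in the standard units of $\mu$ and put

$$d=\chi u/|u|,\qquad\mu_t=\sin^2\big(\arcsin\sqrt\mu+t^Td/2\big),\qquad t\in\mathbb R^2 .$$

Then $\mu_t-\mu=\sigma t^Td+O(|t|^2)$. By (A.2),

$$\theta_*(\mu_t)-\theta_*(\mu)=Mt+O(|t|^2),\qquad M=\int\sigma u\,d^T .$$

By (A.1), we can fix $\delta$ so that $\operatorname{tr}M=\int\chi\sigma|u|\ge(1-\epsilon/4)\Gamma$ for all these curves.

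For small $|t|$, the curves $\mu_t$ form a regular class $\mathcal M'$. After Appendix A.1, only the second part of (H3) remains to be checked. The value $\mu_t$ is $1/2$-Hölder in $\mu$ and Lipschitz in $d$, and $d$ is piecewise Lipschitz with bounded support. This gives the modulus $C(\omega(h)+\sqrt{\omega(h)}+h)$ in the present units. Condition (H5) also persists when it holds for $\mathcal M$, because $|\mu-1/2|\ge\gamma(\delta)$ on the support of $\chi$.

By rescaling a fixed smooth density, choose a prior for $t$ that is supported in $|t|\le R_0/\sqrt{\bar m}$ and whose Fisher information has trace $C\bar m/R_0^2$. Let $Q$ be the number of queries at which $\chi=1$.

Consider a grid of centres in $A$ with spacing $b_n$. It has at least $c/b_n$ elements, and any given point lies in the support of $\chi$ for $O(1)$ of them. Averaging over this grid and over the prior, we get

$$\mathbb EQ\le\sum_{i=1}^n\min(1,C2^ib_n)\le\bar m+O(1).$$

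Fix a centre for which this bound holds under the prior.

One label at $x$ carries Fisher information about $t$ with trace at most $|d(x)|^2=\chi(x)$. The successive scores are martingale differences, so the total information has average trace at most $\mathbb EQ$. Given the seed, the sample space is finite and the likelihood is smooth in $t$. The multivariate van Trees inequality [17] therefore gives, for every estimator $\widehat\psi$,

$$\mathbb E|\widehat\psi-Mt|^2\ge\frac{(\operatorname{tr}M)^2}{\mathbb EQ+C\bar m/R_0^2}. \tag{D.1}$$

Choose a ball of radius $CR_0/\sqrt{\bar m}$ containing all the vectors $\theta_*(\mu_t)-\theta_*(\mu)$. Let $\widehat\psi$ be the projection of $\widehat\theta-\theta_*(\mu)$ onto it. Its error is no larger than that of $\widehat\theta$, and is at most $2CR_0/\sqrt{\bar m}$. Its normalized squared error is thus bounded by a constant $R$.

Replacing $Mt$ by the exact target changes the left side of (D.1) by $o(1/\bar m)$. Moreover, $m(\mu_t)=\bar m+O(1)$ and $\Gamma(\mu_t)/\Gamma(\mu)\to1$. Taking $R_0$ large, and then $R$ large, completes the proof. ∎

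## Appendix E. Proof of the lower bounds in Theorem 3

### E.1. Plateau curves

For an interval $I=[x_1,x_2)\subset A$, let $\mu_I$ equal $0$ to the left of $I$, $1/2$ on $I$, and $1$ to its right. By Proposition 1(b), these curves form a regular class for $|I|\le b_0$, and $\beta_*\asymp|I|$. By symmetry and (A.3), $a_*$ lies in the middle half of $I$ if $b_0$ is small.

We enlarge the class by allowing a small constant $\eta\le\eta_0$ to be added on the right half of $I$, or subtracted on its left half. The curves remain nondecreasing, and the class remains regular by Appendix A.1.

Fix such an interval $I_0$ of length $b_0$. Draw $y$ uniformly in $I_0$, independently of the seed. Let $I_k$ be the dyadic subinterval of $I_0$ of level $k$ that contains $y$.

Suppose that the growth condition on $m_n$ fails, and that some procedure nevertheless has the stated property. Along a subsequence, we can choose integers $\bar m\ge m_n+C$ with $\bar m\asymp\log^*n$ in case (a) and $\bar m\asymp\log n$ in case (b). Put $\bar k=n-\bar m$. The curves of level $k\le\bar k$ have $m=n-k+O(1)$ and belong to $\mathcal M_n$. In both cases the procedure is uniformly consistent on them.

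### E.2. A counting argument

Fix the seed. Attach to each internal node of the tree its query point, and to each leaf its estimate $\widehat a$. Follow the path given by the answers $\mathbf 1_{x\ge y}$. Let $v_k$ be the first node on this path whose point lies in $I_k$. Let $h_k$ be its depth, with $h_k=\infty$ if there is no such node.

Until $v_k$, this path coincides with the run under $\mu_{I_k}$. If $h_k=\infty$, that run ends with $\widehat a\notin I_k$. Consistency therefore implies that the event $\mathcal A=\{h_{\bar k}\le n\}$ has probability at least $0.9$ for large $n$.

For $k\le l$ and $h_l<\infty$, let $d_{k,l}$ be the number of nodes strictly before $v_l$ whose points lie in $I_k$. Thus $d_{k,l}\le h_l-h_k$. Given the seed and $I_k$, the string of answers at these nodes determines $v_l$, which is the next node with a point in $I_k$. It hence determines $I_l$. Counting binary strings gives, for integers $s\ge1$,

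$$\mathbb P(h_l<\infty,\ d_{k,l}\le l-k-s)\le2^{1-s},\qquad\mathbb P(h_l\le l-s)\le2^{1-s}. \tag{E.1}$$

The next lemma finds a block of levels in which the procedure behaves almost like an unverified bisection. Write $\mathbb P_k$ for the joint law of the seed, $I_k$ and the run under $\mu_{I_k}$.

**Lemma 6.** *Let $0=k_0<\dots<k_J=\bar k$ and $s=20\lceil\bar m/J+2\rceil$. There is an index $j$ such that, with $l=k_{j+1}$ and for each $k\in[k_j,l)$, the event*

$$\mathcal G_k=\{l-s\le h_l\le n,\quad l-k-s\le d_{k+1,l}\le d_{k,l}\le l-k+s\}$$

*has probability at least $1/2$. Moreover, for every event $\mathcal F$,*

$$\mathbb P_k(\mathcal F)\ge\frac{2^{-s}}{2s+1}\,\mathbb E\Big[\mathbf 1_{\mathcal G_k}\,\mathbb P_k(\mathcal F\mid\text{seed},I_k,\text{ the run visits }v_l)\Big], \tag{E.2}$$

*where the outer expectation is over the seed and $y$.*

*Proof.* On $\mathcal A$, put $\Delta_j=h_{k_{j+1}}-h_{k_j}-(k_{j+1}-k_j)$. Then $\sum_j\Delta_j\le\bar m$, and (E.1) gives $\mathbb E[\Delta_j^-\mathbf 1_{\mathcal A}]\le2$. For some $j$, therefore,

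$$\mathbb E[\Delta_j^+\mathbf 1_{\mathcal A}]\le\bar m/J+2\le s/20 .$$

By Markov's inequality, $\mathbb P(\mathcal A,\ \Delta_j>s/2)\le0.1$.

By (E.1), the three inequalities

$$h_k-h_{k_j}\ge k-k_j-s/2,\qquad h_l\ge l-s,\qquad d_{k+1,l}\ge l-k-s$$

hold on $\mathcal A$ outside an event of probability at most $3\cdot2^{1-s/2}<0.1$. The first one, together with $\Delta_j\le s/2$, gives $d_{k,l}\le h_l-h_k\le l-k+s$. Thus $\mathbb P(\mathcal G_k)\ge1/2$.

Now fix the seed and $I_k$. The event $\mathcal G_k$ depends only on which of the $2^{l-k}$ subintervals is $I_l$. Each subinterval satisfying $\mathcal G_k$ has its own node $v_l$. The run under $\mu_{I_k}$ visits this node with probability $2^{-d_{k,l}}\ge2^{-s}2^{k-l}$. Such nodes on a common path have distinct values of $d_{k,l}$, so a run visits at most $2s+1$ of them. Summing over the subintervals proves (E.2). ∎

### E.3. Consistency

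Choose the levels so that $n-k_j\ge4^{\,n-k_{j+1}}$ for all $j$, with $J$ as large as possible. Since $\log^*(4^R)\le\log^*R+2$, we have $J\ge c\log^*n$. Hence $s$ is bounded. Take the block given by Lemma 6 and put $R=n-l\ge\bar m$. The block contains at least $4^R-R$ levels.

Let $\mathcal F_k=\{|\widehat\beta/\beta_*(\mu_{I_k})-1|>1/2\}$. Fix the seed and $y$ with $l-s\le h_l\le n$. There are at most $2^{R+s}$ leaves below $v_l$. Since $\beta_*(\mu_{I_k})\asymp2^{-k}$, each leaf avoids $\mathcal F_k$ for at most $C$ values of $k$. The conditional probability of $\mathcal F_k$ in (E.2) is therefore $1$ for all but $C2^{R+s}$ levels.

Averaging (E.2) over the block gives

$$\max_k\mathbb P_k(\mathcal F_k)\ge\frac{2^{-s}}{2s+1}\Big(\frac12-\frac{C2^{R+s}}{4^R-R}\Big).$$

As $R\to\infty$, the right side stays bounded away from zero. This contradicts uniform consistency and proves (a).

### E.4. The Gaussian limit

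Fix an integer $M\ge2$. The constants below do not depend on $M$. Choose as many levels as possible with $n-k_j\ge M^2(n-k_{j+1})$. For large $n$ we have $J\ge c\log n/\log M$, and so $s\le C\log M$. Take $k=k_j$ and $l=k_{j+1}$ from Lemma 6, and put $R=n-l$, which tends to infinity.

On $\mathcal G_k$, a run through $v_l$ queries the half $I_k\setminus I_{k+1}$ at most $2s$ times before $v_l$, and at most $R+s$ times from $v_l$ onwards. Apply (E.2) to the event that one of the two halves of $I_k$ receives at most $2R$ queries. We obtain a deterministic interval $I$ of level $k$ and a half $I'$ of it such that the number $Q$ of queries in $I'$ satisfies

$$\mathbb P_{\mu_I}(Q\le2R)\ge\frac{2^{-s}}{4(2s+1)}\ge M^{-C}. \tag{E.3}$$

Let $\mu'=\mu_I\pm R^{-1/2}\mathbf 1_{I'}$, with the sign that keeps the curve nondecreasing. In standard units, the first coordinate of $H\int_{I'}u$ is $-\int_{I'}p\,\Phi'\le-c$. By (A.2), in the original units,

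$$|\theta_*(\mu')-\theta_*(\mu_I)|\ge c|I|R^{-1/2}\ge cM|I|/\sqrt{n-k}.$$

Let $\mathcal F$ be the event that $\widehat\theta$ is closer to $\theta_*(\mu_I)$ than to $\theta_*(\mu')$. If (6) holds with matrices of size $O(\beta_*^2)$, then

$$\mathbb P_{\mu_I}(\mathcal F^c)+\mathbb P_{\mu'}(\mathcal F)\le Ce^{-cM^2}+o(1). \tag{E.4}$$

Let $\Lambda=d\mathbb P_{\mu_I}/d\mathbb P_{\mu'}$. Under $\mu'$, each query in $I'$ contributes a factor to $\Lambda$ whose conditional second moment is $(1-4/R)^{-1}$. The other queries contribute the factor $1$. Hence $\mathbb E_{\mu'}[\Lambda^2(1-4/R)^Q]=1$. By the Cauchy–Schwarz inequality,

$$\mathbb P_{\mu_I}(\mathcal F,\ Q\le2R)^2\le(1-4/R)^{-2R}\,\mathbb P_{\mu'}(\mathcal F)\le C\,\mathbb P_{\mu'}(\mathcal F).$$

Combining this with (E.3) and (E.4), and letting $n\to\infty$, gives $M^{-C}\le Ce^{-cM^2}$. This is false for large $M$, which proves (b). ∎
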